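# The Exact Price-Sensitivity Threshold for Tractable Pricing under Cross-nested Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller whose customers follow a *cross-nested logit* (CNL) model. The nests may overlap arbitrarily, their scale parameters are at most $\mu>1$, and the no-purchase alternative is in a nest of its own. We determine how far the price sensitivities of the products can differ before pricing ceases to be a convex problem. The largest admissible ratio between two sensitivities is

$$\kappa^*(\mu)=\begin{cases}1+\dfrac{4}{\mu-1}, & 1<\mu\le 2,\\[2mm] 1+\dfrac{4}{(\sqrt{2\mu}-1)^2}, & \mu\ge 2.\end{cases}$$

Up to this ratio, the profit is strictly concave in the market shares for every such model. The same holds for network GEV models with the same bound on the scale parameters and a separate no-purchase alternative.

If any larger ratio is allowed, some model with three products has two optimal price vectors. For fixed rational $\mu$, the unconstrained problem then becomes NP-hard to approximate within some constant factor, even when all products but one have the same sensitivity.

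## 1 Introduction

A seller offers $n$ substitutable products at prices $x_1,\dots,x_n$, measured net of costs. Product $i$ is bought with probability $p_i$. Taking these market shares as the decision variables gives the problem

$$\max_{p\in\mathcal P}\ \Big\{\Pi(p)=\sum_{i=1}^n p_i\,x_i(p)\Big\},\tag{1}$$

where the convex set $\mathcal P$ describes capacities or sales targets. Let $b_i>0$ be the price sensitivity of product $i$. We call $\max_i b_i/\min_i b_i$ the *sensitivity ratio*.

Keller [8] studies (1) under *generalized extreme value* (GEV) models. For ratios below two, he writes the Hessian of a transformed profit as a negative definite matrix plus correction terms that he cannot bound. He also tests concavity on random CNL instances, varying both the ratio and the nest scale parameters. Those experiments suggest a worst-case question. *Is there an exact curve in the plane of these two parameters, with every nesting structure tractable on one side and pricing hard on the other?*

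There is such a curve when the no-purchase alternative is in its own nest, as we assume throughout.

| Bound $\mu$ on the scale parameters | 1.5 | 2 | 3 | 4.5 | 8 | 50 |
|---|---|---|---|---|---|---|
| Sufficient ratio for disjoint nests [6] | 3 | 2 | 1.5 | 1.29 | 1.14 | 1.020 |
| Exact ratio $\kappa^*(\mu)$ for arbitrary nests | 9 | 5 | 2.90 | 2 | 1.44 | 1.049 |

*Table 1: Admissible sensitivity ratios.*

**Up to $\kappa^*(\mu)$, the profit is strictly concave in the market shares** (Theorem 6.3). In this range, Keller's Richardson iteration with a small constant step solves the transformed problem globally, at a rate independent of the numbers of products and nests (Proposition 7.1).

**Beyond $\kappa^*(\mu)$, concavity, uniqueness and efficient approximation all fail in the worst case** (Theorems 8.2 and 8.3; the last failure assumes P ≠ NP). In particular, a ratio of two guarantees concavity for all CNL models if and only if $\mu\le 9/2$.

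## 2 The Cross-nested Logit Model

Product $i$ has attraction $y_i=e^{u_i}$, where $u_i=d_i-b_ix_i$. A CNL model has the generating function

$$G(y)=\sum_k\omega_k\Big(\sum_i\alpha_{ik}y_i^{\mu_k}\Big)^{1/\mu_k},\qquad \omega_k>0,\quad \alpha_{ik}\ge0,\quad 1\le\mu_k\le\mu,$$

and every product appears in some nest. The *unnormalized demands* and the choice probabilities are

$$q_i=y_i\frac{\partial G}{\partial y_i},\qquad p_i=\frac{q_i}{1+G},\qquad p_0=\frac1{1+G}.\tag{2}$$

Euler's theorem gives $G=\sum_i q_i$.

It is convenient to give all nests the same scale parameter, at the cost of allowing infinitely many nests. Let $\mathcal G_\mu$ be the class of functions

$$G(y)=\int\Big(\sum_i a_iy_i^\mu\Big)^{1/\mu}\sigma(da),\tag{3}$$

where $\sigma$ is a finite measure on the unit simplex and $\sigma\{a_i>0\}>0$ for each $i$. The next lemma is a version of the positive stable representation of nested logit models [2, 5].

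**Lemma 2.1.** *The class $\mathcal G_\mu$ contains every CNL model, and every network GEV model [3] with root scale one, whose scale parameters are at most $\mu$.*

*Proof.* For $1\le\theta\le\mu$, let $\mathcal C_\theta$ be the cone of functions $\int(a\cdot y^\mu)^{\theta/\mu}\sigma(da)$ with $\sigma$ finite. It contains each $y_i^\theta$. The models in question are built from these functions by positive combinations and by the maps $D\mapsto D^{\theta'/\theta}$ with $1\le\theta'<\theta$. We check that such a map sends $\mathcal C_\theta$ into $\mathcal C_{\theta'}$.

If $\theta=\mu$, then $D$ is linear in $y^\mu$ and the claim is clear. Otherwise there is a nonnegative $(\theta/\mu)$-stable random vector $V$ with $\mathbb E e^{-V\cdot y^\mu}=e^{-D(y)}$ [13]. Thus $V\cdot y^\mu$ has the law of $D(y)^{\mu/\theta}V_0$ for a standard positive stable variable $V_0$. Since $\mathbb E V_0^{\theta'/\mu}<\infty$, the function $\mathbb E(V\cdot y^\mu)^{\theta'/\mu}$ is a positive multiple of $D^{\theta'/\theta}$. □

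We use the notation

$$\nu=\mu-1,\qquad C=2\mu-1,\qquad g=\sqrt{2\mu},\qquad K=\kappa^*(\mu)-1,\qquad w_i=1/b_i.$$

After a change of currency unit, a sensitivity ratio of at most $\kappa$ means that $w\in[1,\kappa]^n$.

## 3 Literature Review: Pricing with Unequal Sensitivities

Under the multinomial logit model, the profit is not concave in prices [7], but it is concave in market shares [4, 15]. Li and Huh [9] extend this to the *nested logit* (NL) model with one sensitivity per nest. Gallego and Wang [6] obtain a unique optimum when the ratio within each nest is at most $\mu_k/(\mu_k-1)$. Keller [8, Theorem 3.5] states a factor-two condition for NL models, which we discuss in Remark 5.3. All of these arguments use disjoint nests.

For overlapping nests, Zhang, Rusmevichientong and Topaloglu [16] prove concavity under any GEV model with equal sensitivities. Li and Webster [10] give sufficient conditions for a unique optimum under the paired combinatorial logit model. Keller [8, Theorem 4.16] gives the decomposition of the Hessian described above. We use his reformulation and his stochastic matrix $S$.

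More recently, Pham and Mai exhibit a multimodal revenue function under a generalized nested logit model [11], and give a global optimization method for constrained NL pricing [12]. Zhu, He and Tawarmalani [17] prove NP-hardness for finite mixtures of logit models, using discrete prices. We know of no earlier sharp sensitivity condition for overlapping nests.

Two of our devices are borrowed. The weight (8) is the ground-state substitution of Picone's identity. Using two coexisting optima as the spins of a MAX-CUT instance follows the pattern of Sly's work on the hard-core model [14].

## 4 Outline of the Proofs

The inverse demand function has no closed form. Lemma 5.2 nevertheless expresses the Hessian of the profit as an average over product–nest pairs. Lemma 6.1 reduces its sign to scalar inequalities that do not involve the nesting structure. We verify these in Section 6 for $\mu\le9/2$ and in Appendix A for larger $\mu$. Section 7 deduces convergence of the iteration.

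For the converse, Lemma 8.1 finds a single price with two optimal values, in the presence of two other products whose prices are held in place. Theorems 8.2 and 8.3 realize one copy, and then many coupled copies, of this example.

## 5 The Hessian of the Profit

### 5.1 Averages over Products and Nests

Fix $G\in\mathcal G_\mu$ and $u$, and write $W(u)=G(e^u)$. For a nest $a$, let

$$W_a=(a\cdot y^\mu)^{1/\mu},\qquad \pi_{i|a}=\frac{a_iy_i^\mu}{a\cdot y^\mu}.$$

Denote by $\langle\cdot\rangle$ the integral over pairs $(i,a)$ with respect to $W_a\pi_{i|a}\sigma(da)$. The marginal of this measure on the products is $q$. For $\xi\in\mathbb R^n$, put $\|\xi\|^2=\langle\xi^2\rangle$ and let $\bar\xi=\sum_i\pi_{i|a}\xi_i$ be the nest average. Products of vectors are taken componentwise.

In direction $h$, the derivative of $W_a$ is $W_a\bar h$ and that of $\bar\xi$ is $\mu(\overline{h\xi}-\bar h\bar\xi)$. Hence $\nabla W=q$, and

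$$\begin{aligned}W''[h,\xi]&=\langle h(\mu\xi-\nu\bar\xi)\rangle,\\ W'''[h,\xi,\xi]&=\langle\mu\xi^2(\mu h-\nu\bar h)-2\mu\nu h\xi\bar\xi+\nu C\bar h\bar\xi^2\rangle.\end{aligned}\tag{4}$$

Define the stochastic matrix $A$ by $(A\xi)_i=\mathbb E[\bar\xi\mid i]$. It is self-adjoint for $\|\cdot\|$, with spectrum in $[0,1]$. Therefore

$$S=(\mu I-\nu A)^{-1}=\frac1\mu\sum_{k\ge0}\Big(\frac\nu\mu A\Big)^k$$

is stochastic, and $W''=\operatorname{diag}(q)S^{-1}$ is positive definite. We set

$$v=Sw,\qquad s=\bar v,\qquad r_i=\mathbb E[s\mid i],\qquad\text{so that}\quad \mu v=w+\nu r.\tag{5}$$

Here $s$ depends on the nest, while $v$ and $r$ depend on the product. If $w\in[1,\kappa]^n$, all three take values in $[1,\kappa]$.

### 5.2 The Parametric Reformulation

For a scalar $\lambda$, define the margins $m_i=x_i-\lambda$ and the function $F=\sum_i m_iq_i$. By (2),

$$\Pi-\lambda=\frac{F-\lambda}{1+G}.\tag{6}$$

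Thus profit $\lambda$ is attainable exactly when $F$ can reach $\lambda$. Changing $\lambda$ adds to $F$ a linear function of $q$.

**Lemma 5.1.** *Let $w\in[1,\kappa]^n$, for any $\kappa\ge1$.*

1. *The map $u\mapsto q$ is an analytic diffeomorphism onto the positive orthant, and $\nabla_qF=m-v$.*
2. *The function $F$ attains its maximum at some $m\in[1,\kappa]^n$.*
3. *$\Pi$ is concave in $p$ if and only if $F$ is concave in $q$. In that case both are strictly concave.*

*Proof.* (1) For $q>0$, the function $W(u)-q\cdot u$ is coercive, because $W(u)$ is at least a positive constant times $\max_ie^{u_i}$. Its Hessian is positive definite, so it has exactly one stationary point. The function $W$ is analytic, and so is the inverse of its gradient. Since $W''v=qw$,

$$dF=m\cdot dq-(qw)\cdot du=(m-v)\cdot dq.$$

(2) By the chain rule,

$$\frac{\partial F}{\partial m_i}=-\frac{q_i}{w_i}\,(S^{-1}m-w)_i.\tag{7}$$

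If $m_i$ is a largest coordinate, then $(S^{-1}m)_i\ge m_i$. Lowering all the largest coordinates together therefore increases $F$ for as long as they exceed $\kappa$. Similarly, raising the smallest coordinates increases $F$ while they are below one.

(3) Take $\lambda=0$. Then $\Pi(p)=p_0F(p/p_0)$ and $F(q)=(1+G)\,\Pi(q/(1+G))$. These perspective transformations preserve concavity, and they preserve strictness because $p\mapsto q$ is injective.

Suppose that $F$ is concave, and affine on a segment. By analyticity it is affine on the whole intersection of that line with the orthant. Its gradient $m-v$ is then constant there. Since $v$ is bounded, so is $m$. This confines the intersection to a compact subset of the open orthant, which is impossible. □

**Lemma 5.2.** *The second derivative of $F(q)$ in direction $W''\xi$ equals $-Q$, where*

$$Q=\langle\mu w\xi^2-\nu M\xi\bar\xi\rangle,\qquad M=Cs-2\nu r.$$

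*Proof.* Along a line in $q$ we have $\dot u=\xi$ and $W''\ddot u=-W'''[\cdot,\xi,\xi]$. Using $qw=W''v$,

$$\ddot F=-2W''[w\xi,\xi]-(qw)\cdot\ddot u=-2W''[w\xi,\xi]+W'''[v,\xi,\xi].$$

Since $\mathbb E[\mu v-\nu s\mid i]=w_i$, equation (4) gives

$$-\ddot F=\langle\mu w\xi^2+2\nu(\mu v-w)\xi\bar\xi-\nu Cs\bar\xi^2\rangle.$$

Now use $\mu v-w=\nu r$ and $\langle s\bar\xi^2\rangle=\langle s\xi\bar\xi\rangle$. □

**Remark 5.3.** Take one nest with two products, equal shares, $w=(1,2)$ and $\xi=(1,\tfrac12)$. Then $r=s=3/2$ and $Q=3G(9-\mu)/32$, which is negative for $\mu>9$. The factor-two statement in [8, Theorem 3.5] therefore needs a restriction on the scale parameters. We do not use that statement.

## 6 Concavity of the Profit Function

In this section, Section 7 and Appendix A, we take $\kappa=\kappa^*(\mu)=1+K$. We must show that $Q\ge0$.

For fixed $u$ and $\xi$, the quantity $Q$ is linear in $w$. We may therefore assume that $w\in\{1,\kappa\}^n$.

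We may also assume that $v<\kappa$ and $s<\kappa$. Indeed, (5) shows that, up to null sets, products with $v_i=\kappa$ belong only to nests with $s=\kappa$, and those nests contain no other products. This part of the model contributes $\kappa\langle(\mu\xi^2-\nu\bar\xi^2)\mathbf 1_{s=\kappa}\rangle\ge0$ and can be removed.

### 6.1 Reduction to Scalar Inequalities

**Lemma 6.1.** *Let $L$ be a bounded function of the nest, and let $\gamma>0$ be a function of the pair with $\mathbb E[\gamma\mid a]=L$. Suppose that each product $i$ has an affine function $T_i$ such that*

$$\frac{(L+M)^2}{4\gamma}\le T_i(s)\ \text{ on all pairs }(i,a),\qquad T_i(r_i)\le\frac{\mu w_i}{\nu}.$$

*Then $Q\ge0$.*

*Proof.* We have $\langle L\xi\bar\xi\rangle=\langle L\bar\xi^2\rangle=\langle\gamma\bar\xi^2\rangle$. Completing the square in $\bar\xi$ gives

$$\frac Q\nu=\Big\langle\frac{\mu w}\nu\xi^2-(L+M)\xi\bar\xi+\gamma\bar\xi^2\Big\rangle\ge\Big\langle\xi^2\Big(\frac{\mu w}\nu-T_i(s)\Big)\Big\rangle.$$

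Finally, $\mathbb E[T_i(s)\mid i]=T_i(r_i)$. □

Fix a product and drop its index. For a positive function $L(s)$, and a number $s_0$ depending on the product, consider

$$\gamma=L(s)\frac{\kappa-v}{\kappa-s},\qquad T(s)=\frac{(\kappa-s)M+C(s-s_0)^2}{\kappa-v}.\tag{8}$$

This $\gamma$ has nest average $L$. The function $T$ is affine because $M$ has slope $C$ in $s$.

Since $(L+M)^2=4LM+(L-M)^2$, the first requirement of Lemma 6.1 becomes

$$(\kappa-s)(L-M)^2\le4LC(s-s_0)^2.\tag{9}$$

At $s=r$ we have $M=r$. Moreover, $\mu(\kappa-v)=\kappa-w+\nu(\kappa-r)$. The second requirement therefore becomes

$$C(s_0-r)^2\le\begin{cases}K/\nu-(r-1)(\kappa-r),&w=1,\\(\kappa-r)^2,&w=\kappa.\end{cases}\tag{10}$$

The difference between the two sides of (10) equals $(\kappa-v)(\mu w/\nu-T(r))$.

### 6.2 The Threshold

Put $L_0=KC/4$. For $\mu\ge2$ we have $\sqrt K=2/(g-1)$ and $C=g^2-1$, so that

$$L_0=\frac{g+1}{g-1}=1+\sqrt K.$$

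The value of $K$ enters through the next lemma.

**Lemma 6.2.** *For all $\mu>1$ and all real $r$,*

$$\frac{(L_0-r)_+^2}{C}\le \frac K\nu-(r-1)(\kappa-r).$$

*For $\mu\ge2$, more precisely,*

$$\frac K\nu-(r-1)(\kappa-r)-\frac{(L_0-r)^2}{C}=\frac{2\nu}{C}\Big(r-1-\frac{g\sqrt K}{2\nu}\Big)^2.\tag{11}$$

*Proof.* Write $t=r-1$. If $\mu\le2$, then $K=4/\nu$ and the right side of the inequality is $(2/\nu-t)^2$. The claim follows from $C\ge1$ and $L_0-r=1+1/\nu-t\le2/\nu-t$.

If $\mu\ge2$, both sides of (11) expand to $(2\nu t^2-2g\sqrt K\,t+K\mu/\nu)/C$. □

**Theorem 6.3.** *Let $G\in\mathcal G_\mu$, with choice probabilities (2) and sensitivity ratio at most $\kappa^*(\mu)$. Then $\Pi$ is strictly concave in $p$. In particular, (1) has at most one solution, and the unconstrained problem has exactly one stationary point, which is optimal.*

*Proof.* By Lemmas 5.1 and 5.2, strict concavity follows from $Q\ge0$.

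Suppose that $\mu\le9/2$. Then $L_0\le\kappa$: for $\mu\ge2$ this follows from $K\ge1$, and for $\mu\le2$ from $L_0\le1+2/\nu$. Use (8) with

$$L(s)=\max\{L_0,s\},\qquad s_0=r+\frac{(L_0-r)_+}{C}.$$

The function $M-L$ vanishes at $s_0$, and its slopes are $C$ and $C-1$. Hence $|L-M|\le C|s-s_0|$. Since $(\kappa-s)C\le KC\le4L$, inequality (9) holds.

Inequality (10) follows from Lemma 6.2 when $w=1$, and from $L_0\le\kappa$ when $w=\kappa$. Lemma 6.1 now gives $Q\ge0$. The case $\mu>9/2$ is proved in Appendix A.

For existence, $\max F$ is a finite, convex, nonincreasing function of $\lambda$, and it is positive at $\lambda=0$. It therefore equals $\lambda$ for some $\lambda$. By (6), a maximizer of $F$ at that value maximizes $\Pi$. □

If $G$ is a sum over disjoint groups of products, then $F$ splits in the same way. The hypothesis can then be checked in each group separately, with that group's own $\mu$. Since $K>2/(\mu-1)$, the theorem allows more than twice the spread of the ratio condition in [6], whether or not the nests overlap.

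## 7 Convergence of the Richardson Iteration

For fixed $\lambda$, the iteration of [8, Lemma 5.8] is

$$m^{t+1}=m^t-\alpha\,(S^{-1}m^t-w),$$

with $S^{-1}$ evaluated at the current prices. It needs only the first two derivatives of $G$. By (6), the optimal $\lambda$ can be located by an outer line search.

**Proposition 7.1.** *Let $G\in\mathcal G_\mu$ and $w,m^0\in[1,\kappa]^n$, with $\kappa=\kappa^*(\mu)$. Put $B=e^{CK}$, $\alpha=1/(7\mu^2\kappa^2B)$ and $F^*=\max F$. Then*

$$F^*-F(m^t)\le\frac{2\kappa B^2}{\alpha t}\,F^*.$$

*Proof.* The update is the convex combination $(1-\alpha\mu)m+\alpha\nu Am+\alpha w$, so the iterates stay in the box $[1,\kappa]^n$. The Jacobian of $\log q$ with respect to $u$ is $S^{-1}$, whose absolute row sums are at most $C$. Each $q_i$ thus varies by a factor of at most $B$ over the box.

In direction $h$, the second derivative of $F(m)$ is $-2W''[h,h/w]+W'''[m,h/w,h/w]$. By (4), its absolute value on the box is at most $7\mu^2\kappa\|h\|^2$. Write $\rho=S^{-1}m^t-w$, with norms taken at $m^t$. Taylor's theorem and (7) give

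$$F(m^{t+1})-F(m^t)\ge\Big(\frac\alpha\kappa-\frac72\mu^2\kappa B\alpha^2\Big)\|\rho\|^2=\frac{\alpha}{2\kappa}\|\rho\|^2.$$

Let $q^*$ be the optimal demand vector and let $e_t=F^*-F(m^t)$. We have $m^t-v=S\rho$, and $G\le F^*$ on the box. Concavity therefore gives

$$e_t\le(m^t-v)\cdot(q^*-q)\le B\sqrt G\,\|S\rho\|\le B\sqrt{F^*}\,\|\rho\|.$$

Hence $e_{t+1}\le e_t-\alpha e_t^2/(2\kappa B^2F^*)$. Taking reciprocals and summing proves the bound. □

## 8 Pricing beyond the Threshold

From now on, fix any $\kappa>\kappa^*(\mu)$.

### 8.1 A Price with Two Optimal Values

A nest $(a\cdot y^\mu)^{1/\mu}$ contributes $(a\cdot y^\mu)^{-\nu/\mu}\sum_ia_iy_i^\mu m_i$ to $F$. This motivates the following function of one variable:

$$f_\theta(u)=(1+z)^{-\nu/\mu}(\kappa'+zm)+\beta z\Big(m-\frac\nu\mu\Big),\qquad z=e^{\mu u},\quad m=1+\theta-u.$$

The first term is a nest shared with a product of margin $\kappa'$. The second is the effect of a small presence in a large nest of margin one. The function is affine in $\theta$, with slope $q(u)=z(1+z)^{-\nu/\mu}+\beta z$. This slope is strictly increasing in $u$.

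**Lemma 8.1.** *There are $\beta\ge0$, a rational $\kappa'=1+K'\in(1,\kappa)$ and a number $\theta_0$ such that $f_{\theta_0}$ has exactly two global maximizers $u_-<u_+$. Both lie in $(\theta_0-K',\theta_0)$. Moreover, the function*

$$h(u)=z\big(\mu(\theta_0-u)+\tfrac12\big)$$

*satisfies $h(u_+)>h(u_-)$.*

*Proof.* Differentiation shows that $f'_\theta(u)$ is a positive multiple of $\theta-\Phi(u)$, where

$$\Phi(u)=u+K'\psi(u),\qquad\psi(u)=\frac{\nu}{\mu+z+\beta\mu(1+z)^{C/\mu}}\in(0,1).$$

With $\tau=\beta\mu(1+z)^{\nu/\mu}$, we have

$$-\psi'=\frac{\nu z(\mu+C\tau)}{(\mu+\tau+z(1+\tau))^2},\qquad0<-\frac{\psi'}{\psi}<2\mu.\tag{12}$$

Any pair $z>0$, $\tau\ge0$ is realized by some $\beta$. Taking $z=(\mu+\tau)/(1+\tau)$ gives

$$-\psi'=\frac{\nu(\mu+C\tau)}{4(\mu+\tau)(1+\tau)}.$$

For $\mu\le2$, choose $\tau=0$. For $\mu\ge2$, choose $\tau=g(g-2)/(2(g-1))$, for which

$$\mu+C\tau=g\nu,\qquad\mu+\tau=\frac{g\nu}{g-1},\qquad1+\tau=\frac{\nu}{g-1}.$$

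In both cases $-\psi'=1/K$ at this point. Fix the corresponding $\beta$.

The analytic function $-\psi'$ tends to zero at $\pm\infty$. It attains its maximum $1/K_1$, with $K_1\le K$, at some $u_1$. In a small neighborhood of $u_1$ it is strictly monotone on each side.

For $K'=K_1$, the function $\Phi$ is strictly increasing. Take a rational $K'$ slightly above $K_1$. Within the neighborhood, $\Phi$ now increases, decreases on an interval $[a_1,a_2]$, and increases again. As $K'\downarrow K_1$, this interval shrinks to $u_1$ and $\Phi$ converges uniformly. So the values in $[\Phi(a_2),\Phi(a_1)]$ are not taken outside the neighborhood.

For $\theta$ in that range, the only candidates for a maximizer of $f_\theta$ are the smallest and largest solutions of $\Phi(u)=\theta$. The smallest is strictly better at $\theta=\Phi(a_2)$, and the largest at $\theta=\Phi(a_1)$. By continuity they tie at some $\theta_0$. Their location follows from $\theta_0-u_\pm=K'\psi(u_\pm)$.

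For the last claim, put $\ell=\mu(u_+-u_-)$ and $\zeta=\mu(\theta_0-u_+)$. By (12),

$$\frac{\zeta+\ell}{\zeta}=\frac{\psi(u_-)}{\psi(u_+)}<e^{2\ell},$$

so $\zeta>\ell/(e^{2\ell}-1)$. Therefore

$$\frac{h(u_+)-h(u_-)}{e^{\mu u_-}}=(e^\ell-1)\big(\zeta+\tfrac12\big)-\ell>\frac{e^\ell(\sinh\ell-\ell)}{e^\ell+1}>0.\qquad\square$$

### 8.2 A CNL Realization

Take a graph with $N$ vertices, edge set $E$ and maximum degree at most three. Create one product for each vertex, and two further products $H$ and $O$. Let $w_H=\kappa'$, and let every other $w_i$ equal one. Set $\lambda=1$ and choose the $d_i$ so that

$$y_H=e^{1-m_H/\kappa'},\qquad y_O=e^{1-m_O},\qquad u_j=1+\theta_j-m_j,$$

where $|\theta_j-\theta_0|\le1$. With $z_j=y_j^\mu$, define

$$\begin{aligned}G={}&\Lambda N(y_H+y_O)+\sum_j\Big[(y_H^\mu+z_j)^{1/\mu}+\frac\beta t(y_O^\mu+tz_j)^{1/\mu}\Big]\\&+\varepsilon\sum_{jk\in E}(y_O^\mu+t_0z_j+t_0z_k)^{1/\mu}.\end{aligned}$$

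By Lemma 5.1, in maximizing $F$ we may restrict $(m_H,m_O)$ to $[1,\kappa']^2$ and each $u_j$ to $I=[\theta_0-1-K',\theta_0+1]$.

The first term of $G$ contributes $\Lambda N(m_Hy_H+m_Oy_O)$ to $F$. Its unique maximizer is $(m_H,m_O)=(\kappa',1)$, where $y_H=y_O=1$. For fixed $t$, $t_0$ and $\varepsilon$, the other contributions are $O(N)$-Lipschitz in these two margins.

At $(\kappa',1)$, the two nests of vertex $j$ contribute $\beta/t+f_{\theta_j}(u_j)+O(t)$. Edge $jk$ contributes $\varepsilon\varphi_{jk}$, where

$$\varphi_{jk}=(1+t_0z_j+t_0z_k)^{-\nu/\mu}(1+t_0z_jm_j+t_0z_km_k).$$

Taking first $t$ small and then $\Lambda$ large, we obtain

$$\max_{m_H,m_O}F=N\Big(\Lambda(\kappa'+1)+\frac\beta t\Big)+\sum_jf_{\theta_j}(u_j)+\varepsilon\sum_{jk\in E}\varphi_{jk}+o(1)N.\tag{13}$$

The error is uniform over graphs, over the $\theta_j$, and over $u\in I^N$.

**Theorem 8.2.** *For every $\mu>1$ and $\kappa>\kappa^*(\mu)$, some CNL model with three products, scale parameters $\mu$ and sensitivity ratio below $\kappa$ has two distinct optimal price vectors in the unconstrained problem. Its profit is not concave in $p$.*

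*Proof.* Take $N=1$, and fix $\hat u\in(u_-,u_+)$. Compare the maxima of $f_\theta$ over $u\le\hat u$ and over $u\ge\hat u$. Since $q(u)$ is strictly increasing, the first is larger for $\theta$ slightly below $\theta_0$, and the second for $\theta$ slightly above. On a small closed interval around $\theta_0$, both exceed $f_\theta(\hat u)$.

By (13), these strict inequalities persist for $F$. By continuity, some $\theta$ gives $F$ a global maximizer on each side of $\hat u$. Divide $G$ by the maximum value of $F$. By (6), both points now maximize $\Pi$. Lemma 5.1(3) then rules out concavity. □

### 8.3 Hardness of Approximation

We use the following result [1]. There is a constant $\gamma_0>0$ such that, given a graph of maximum degree three with $N$ vertices and an integer $k_0$, it is NP-hard to distinguish a maximum cut of at most $k_0$ from one of at least $k_0+\gamma_0N$.

**Theorem 8.3.** *Fix a rational $\mu>1$ and any $\kappa>\kappa^*(\mu)$. For some $\varepsilon_0>0$, it is NP-hard to approximate the optimal unconstrained CNL profit within a factor $1+\varepsilon_0$. This holds for rational data, scale parameters $\mu$, nests of at most three products and sensitivity ratio below $\kappa$, with all products but one sharing the same sensitivity.*

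*Proof.* We choose the constants of Section 8.2 in order. None of them depends on the graph.

*The edges.* Let $\varphi(u,u')$ be the edge function when both endpoints have parameter $\theta_0$. In its expansion in $t_0$, the first term that depends on both arguments is

$$-\frac{\nu}{\mu^2}\,t_0^2\,\big(e^{\mu u}h(u')+e^{\mu u'}h(u)\big).$$

Consequently,

$$\begin{aligned}\Delta&:=2\varphi(u_-,u_+)-\varphi(u_-,u_-)-\varphi(u_+,u_+)\\&=\frac{2\nu}{\mu^2}t_0^2\,(e^{\mu u_+}-e^{\mu u_-})\big(h(u_+)-h(u_-)\big)+O(t_0^3).\end{aligned}$$

By Lemma 8.1, we can fix $t_0$ so that $\Delta>0$.

*The vertices.* Since $q(u_-)\ne q(u_+)$, there is a number $\chi$ for which $\chi q(u)+\varphi(u,u)/2$ takes a common value $J$ at $u_-$ and $u_+$. Set $\theta_j=\theta_0+\varepsilon\chi\deg(j)$. Up to $O(\varepsilon^2)N$, the two sums in (13) equal

$$\Theta(u)=\sum_j\big[f_{\theta_0}(u_j)+\varepsilon\chi\deg(j)\,q(u_j)\big]+\varepsilon\sum_{jk\in E}\varphi(u_j,u_k).$$

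Write $f^*=\max f_{\theta_0}$. A vector $u\in\{u_-,u_+\}^N$ defines a cut, and

$$\Theta(u)=Nf^*+2\varepsilon J|E|+\tfrac12\varepsilon\Delta\operatorname{cut}(u).$$

For general $u\in I^N$, move each coordinate in turn to the nearer of $u_\pm$. A move of length $\ell$ gains at least $f^*-f_{\theta_0}(u_j)-O(\varepsilon)\ell$. By compactness, $f^*-f_{\theta_0}$ is bounded away from zero outside any neighborhood of $\{u_-,u_+\}$. Each move therefore loses at most $o(\varepsilon)$, uniformly. Hence

$$\max\Theta=Nf^*+2\varepsilon J|E|+\tfrac12\varepsilon\Delta\operatorname{maxcut}+o(\varepsilon)N.$$

*The gap.* Choose $\varepsilon$, then $t$, then $\Lambda$, and finally rational approximations of the finitely many model constants, so that all errors total less than $\varepsilon\Delta\gamma_0N/10$.

From $N$, $|E|$ and $k_0$ we can then compute a positive rational $U=O(N)$ with the following property, for a constant $\gamma_1>0$. A small maximum cut implies $\max F\le U$, and a large one implies $\max F\ge(1+\gamma_1)U$.

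Divide $G$ by $U$. In the first case, (6) gives $\Pi\le1$ everywhere. In the second case, $G\le F$ at a maximizer in the box, so

$$\max\Pi\ge1+\frac{F-1}{1+F}\ge1+\frac{\gamma_1}{2+\gamma_1}.\qquad\square$$

## 9 Conclusions

With a separate no-purchase alternative, the curve $\kappa^*(\mu)$ marks the worst-case boundary for concavity, for uniqueness and for efficient approximation in CNL pricing. A single product whose sensitivity lies beyond the threshold is enough to make the problem hard.

The threshold concerns all nesting structures at once, so a particular model may remain concave at larger ratios. We have not treated models in which the no-purchase alternative shares nests with the products, which [8] also allows.

## Appendix A: Proof of Theorem 6.3 for $\mu>9/2$

Here $K<1$ and $\kappa<L_0<2$. Put $c=\sqrt C>\sqrt8$, and define

$$L(s)=\min\{L_0,\ \kappa+c(\kappa-s)\},$$

$$s_1=r+\frac{L_0-r}{C},\qquad s_2=r+\frac{\kappa-r}{c},\qquad s_0=\min\{s_1,s_2\}.$$

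The line $M$ meets the two lines defining $L$ at $s_1$ and $s_2$, respectively. Hence $M-L$ vanishes at $s_0$. Since $r\le s_0\le s_1,s_2$, identity (11) shows that (10) holds for both values of $w$. The function $T$ of (8) therefore satisfies $T(r)\le\mu w/\nu$.

Introduce the coordinates

$$X=\frac{2(s-1)}K,\qquad R=\frac{2(r-1)}K,\qquad Z=\frac{2(\kappa-v)}K,$$

$$Y=\frac{2(s_1-1)}K-1,\qquad\delta=\frac{2(s_1-s_0)}K\ge0.$$

Only $X\in[0,2)$ depends on the nest. The nest average of $Z$ is $2-X$.

### A.1 Nests with $X\ge1$

For these nests we use the weight $\gamma$ of (8). We have $|L-M|\le(C+c)|s-s_0|$, so (9) follows from

$$(\kappa-s)(c+1)^2\le4L(s).$$

We check this for both lines defining $L$, using $\kappa-s\le K/2$. For the first, $(K/2)(c+1)^2\le Kc^2=4L_0$, because $c\ge1+\sqrt2$. For the second, the inequality reads $(\kappa-s)(c-1)^2\le4\kappa$, and its left side is at most $2L_0<4$.

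Thus $(L+M)^2/(4\gamma)\le T$ on these nests.

### A.2 Nests with $X<1$

For these nests $L=L_0$, since $c(\kappa-s)\ge\sqrt{KL_0}\ge\sqrt K$. We use the weight

$$\gamma=L_0\big[(1-X)^2+XZ\big],$$

which is positive and has nest average $L_0$. The definitions give $L_0+M=2L_0(X-Y)$. Applying the Cauchy–Schwarz inequality to $X-Y=Y(X-1)+X(1-Y)$ yields

$$\frac{(L_0+M)^2}{4\gamma}\le P:=L_0\Big[Y^2+\frac{X(1-Y)^2}{Z}\Big].$$

The function $P$ is affine in $s$. In the same coordinates,

$$T=\frac{L_0}{Z}\big[(2-X)(2X-2Y-1)+2(X-1-Y+\delta)^2\big].$$

For every $X$, it follows that

$$\frac{Z}{L_0}(T-P)=(2-Z-X)Y^2-4\delta(1+Y-X)+2\delta^2.\tag{14}$$

### A.3 One Affine Bound for Each Product

It remains to choose, for each product, one of $T$ and $P$ that satisfies Lemma 6.1 on all nests.

*Case 1: $\delta=0$ and $Z\le1$.* By (14), $T\ge P$ for $X\le1$. We use $T$.

*Case 2: $\delta=0$ and $Z>1$.* By (14), $P\ge T$ for $X\ge1$. We use $P$, and must check its value at $s=r$:

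$$P(r)=T(r)+\frac{L_0Y^2}{Z}(R+Z-2).$$

If $w=\kappa$, then $v\ge r$, so $R+Z-2\le0$ and $P(r)\le T(r)$.

If $w=1$, then $2-Z=\nu R/\mu<1$, so $R+Z-2=R/\mu<1/\nu$. Also,

$$Y=\frac{\nu}{L_0}\Big(r-1-\frac{g\sqrt K}{2\nu}\Big).\tag{15}$$

By (11) and the sentence following (10), $\mu/\nu-T(r)=L_0Y^2/(\nu Z)$. Hence $P(r)\le\mu/\nu$.

*Case 3: $\delta>0$.* Put $\eta=1/c<1$, so that

$$g\eta=\sqrt{1+\eta^2}\le1+\frac\eta2,\qquad\frac\nu\mu=\frac{1-\eta^2}{1+\eta^2}.$$

Formula (15) holds for either value of $w$, and can be rewritten as

$$(1-\eta^2)R=Y+1+\eta^2-g\eta^2.$$

Since $s_0=s_2$,

$$\delta=1+Y-R-\eta(2-R)=\frac{\eta(Y-3\eta+g\eta-1)}{1+\eta}\le\frac{\eta(Y-5\eta/2)}{1+\eta}.$$

In particular, $Y>5\eta/2$. Set $\rho=(Y-2\eta)/(1+\eta)$, which lies in $(0,Y)$. The inequality $Y^2-6\eta Y+10\eta^2\ge0$ gives

$$4\delta\le Y\rho\le Y^2.$$

From $w\ge1$ we obtain $2-Z\ge\nu R/\mu$, and therefore

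$$1-Z\ge\frac{Y-g\eta^2}{1+\eta^2}\ge\rho.$$

For $X\le1$, these bounds imply

$$(2-Z-X)Y^2\ge(1-X)Y^2+\rho Y^2\ge4\delta(1-X)+4\delta Y.$$

By (14), $T\ge P$ for $X\le1$, and we use $T$.

In each case the hypotheses of Lemma 6.1 hold, so $Q\ge0$. □
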